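\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cascade}{\textsf{Cascade}}
\allowdisplaybreaks

\title{Stochastic Dynamic Matchings:\\ Stability on Infinite Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching system receives items of several classes, as independent Poisson streams of rates $\lambda$, and removes them in groups given by the columns of an incidence matrix $A$. For finitely many classes, Mathieu (2026) characterized stabilizability by a strict Hall-type condition or, equivalently, by the existence of a nonnegative solution of $A\mu=\lambda$ with a surjective support.

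We extend the characterization to countably many classes and arbitrary positive rates, whose sum may be infinite, with stability required of each queue separately. We only assume that each hyperedge is finite and that each class has a bounded multiplicity in the hyperedges. The two conditions are no longer equivalent: a system is stabilizable if and only if it satisfies both the Hall condition and a limiting form of the support condition. Necessity holds even for clairvoyant policies.

On locally finite hypergraphs, the support condition alone is necessary and sufficient, and one policy stabilizes every stabilizable system without knowing the rates. Without local finiteness such a policy may fail to exist, already with hyperedges of size at most three. Finally, for $\Z^d$-periodic systems, we show that the queues can be kept uniformly bounded in $L^p$, for one or all $1<p<\infty$, exactly when a spectral integral converges. For the nearest-neighbor lattice with equal rates, this happens if and only if $d\ge2$.
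\end{abstract}

\section{Introduction}\label{sec:intro}

A matching system keeps one queue for each class of items. The queues are fed at random, and a controller empties them by forming groups of compatible items, listed as the hyperedges of a hypergraph. Such systems are often spread over space. In ride pooling, a class records a location, and only nearby requests can share a vehicle. In a network of quantum switches, a class is a link, and only links that meet at a switch can be measured together.

When the territory grows, the traffic at each site stays the same, while the total arrival rate and the total queue diverge. The natural model is then an infinite hypergraph, and the natural question is whether some policy keeps \emph{each} queue under control.

For finitely many classes the answer is known. Write $A$ for the incidence matrix, $A_k$ for its columns and $\lambda$ for the arrival rates. Mathieu~\cite[Thm.~3.1]{Mat26} proves that stabilizability is equivalent to each of three conditions:
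\begin{itemize}
\item the \emph{Hall form}: $\ip y\lambda<0$ whenever $y\ne0$ and $\ip y{A_k}\le0$ for all $k$;
\item the \emph{positive form}: $A$ is surjective and $A\mu=\lambda$ has a positive solution;
\item the \emph{support form}: $A\mu=\lambda$ has a nonnegative solution whose support is surjective.
\end{itemize}
He also shows that one policy, which ignores $\lambda$, is \emph{maximally stable}: it is stable whenever some policy is.

The proofs use finite dimension throughout, in the duality between these forms and in a quadratic Lyapunov function of the whole state. The statement depends on it too. We will see that none of the three forms characterizes stabilizability on infinite hypergraphs, or even on infinite trees. Nor can the answer be read from finite pieces: no finite box of $\Z^2$ is stabilizable, whereas the whole lattice with equal rates can be run with all moments of the queues bounded.

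\paragraph*{Contributions.}
We consider countable hypergraphs with finite hyperedges, in which each class has a bounded multiplicity, under independent Poisson arrivals.
\begin{itemize}
\item \emph{A characterization of stabilizability for countable hypergraphs} (Theorem~\ref{thm:main}). A system is stabilizable if and only if it satisfies a Hall condition~(H) and a limiting support condition~(S). No bound is assumed on the degrees, the sizes of the hyperedges or the rates. On finite hypergraphs the criterion reduces to that of~\cite{Mat26}.
\begin{itemize}
\item The conditions are necessary for all policies, clairvoyant ones included. When they hold, a non-anticipative policy that knows $\lambda$ keeps every queue tight, uniformly in time.
\item If the hypergraph is \emph{locally finite}, meaning that each class lies in finitely many hyperedges, the criterion is exactly the support form, and a maximally stable policy exists.
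\end{itemize}
\item \emph{Differences with finite hypergraphs} (Sections~\ref{sec:split} and~\ref{sec:warehouses}).
\begin{itemize}
\item Neither of (H) and (S) implies the other, and the positive form is not necessary.
\item There is a hypergraph, with hyperedges of size at most three and no multiplicity, on which no non-anticipative policy is maximally stable (Proposition~\ref{prop:nomax}).
\end{itemize}
\item \emph{An exact moment criterion for periodic systems} (Theorem~\ref{thm:periodic}). If the hypergraph and the rates are $\Z^d$-periodic, moments of order $p>1$ can be bounded uniformly in space and time if and only if $1/s$ is integrable. Here $s$ is the least singular value of the Fourier symbol of the hyperedges used by periodic solutions of $A\mu=\lambda$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} gives the model and the main theorem, and Section~\ref{sec:examples} its applications. Necessity is proved in Section~\ref{sec:requirements} and sufficiency in Section~\ref{sec:sufficiency}. Section~\ref{sec:conclusion} collects open questions, and Appendix~\ref{app:periodic} proves the moment criterion.

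\section{Related work}\label{sec:related}

We go through finite matching systems, then infinite systems of other kinds, and finally the tools that we borrow.

\paragraph*{Matching on finite graphs and hypergraphs.}
The stability region of graphs is due to Mairesse and Moyal~\cite{MM16}, and its description by the conservation equation to Comte et al.~\cite{CMV25}. Rahme and Moyal~\cite{RM21} began the study of hypergraphs. The general finite case was solved by Mathieu~\cite{Mat26}, whose theorem we extend, and independently by Nguyen and Bu\v{s}i\'c~\cite{NB1}. The latter authors have since treated real weights and batch arrivals~\cite{NB2}, reneging~\cite{NB3}, and holding costs in heavy traffic~\cite{NB5}. In~\cite{NB4} they prove the Hall and positive forms for general weights, and credit the Hall form for individual arrivals to the master's thesis of Verm\`es. The set of classes is finite in all these works.

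\paragraph*{Infinite systems.}
Stability and moment bounds for infinite networks of interfering queues are studied in~\cite{SBF19,SS20}. There, spare service capacity absorbs the fluctuations. A matching system has no server, and the surplus of a class can only leave together with the other items of its hyperedges. For static matchings of random points, dimension two is known to be critical~\cite{AKT84,HPPS09}, and the existence of a stationary square-integrable field with a prescribed divergence is governed by a spectral integral~\cite{SWY23}. The necessity half of Theorem~\ref{thm:periodic} is an argument of this last kind, in space-time.

\paragraph*{Policies and techniques.}
Our necessity proof follows~\cite[\S5]{Mat26}, whose random-walk bound goes back to~\cite{MM16}. What is new there is only the form of the conditions. For sufficiency we plan matchings in a signed virtual queue and complete them later, as do Nazari and Stolyar~\cite{NS19}. We also use safety stocks, a common device in processing networks~\cite{HN11}, Hajek's drift bound~\cite{Haj82}, and identification by enumeration~\cite{Gol67}. The main new ingredient is a triangular system of controls, switched on one class at a time, which replaces the global Lyapunov function.

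\section{Model and main result}\label{sec:model}

\subsection{Model and policies}\label{sec:policies}

The hypergraph $G=(V,E)$ has finite or countable sets of \emph{classes} $V$ and \emph{hyperedges} $E$. An activation of $k\in E$ removes $A_{i,k}\in\N$ items of each class $i$. Throughout, each column $A_k$ is nonzero and finitely supported, and
\begin{equation}\label{eq:alpha}
\alpha_i:=\sup_{k\in E}A_{i,k}<\infty\qquad\text{for every }i\in V.
\end{equation}
Assumption~\eqref{eq:alpha} is automatic if the hyperedges are sets, if their sizes are bounded, or if $G$ is locally finite. A \emph{mono-edge} is a hyperedge whose column is a unit vector $e_i$. Inequalities, absolute values and limits of vectors are taken coordinate by coordinate, and $x^\pm=\max(\pm x,0)$.

Arrivals are counted by independent Poisson processes $N_i(t)$, of rates $\lambda_i\in(0,\infty)$. The pair $(G,\lambda)$ is a \emph{matching problem}. Since $\sum_i\lambda_i$ may be infinite, there need not be a next arrival, and we work in continuous time. A \emph{policy} is a family of nondecreasing right-continuous processes $M_k(t)\in\N$, which count the activations, such that the queues satisfy
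\begin{equation}\label{eq:balance}
X(t)=N(t)-AM(t)\ge0 .
\end{equation}
In particular $X(0)=0$. A policy may be \emph{clairvoyant}, that is, depend on future arrivals. It is \emph{non-anticipative} if $M(t)$ is a measurable function of the arrivals up to time $t$ and of an independent random seed.

\subsection{Stability notions}

A policy is \emph{stable} if it meets the Ces\`aro requirement of~\cite{Mat26} class by class:
\begin{equation}\label{eq:stable}
\lim_{K\to\infty}\ \limsup_{T\to\infty}\ \frac1T\int_0^T\PP\bigl(X_i(t)\ge K\bigr)\,dt=0\qquad\text{for every }i\in V.
\end{equation}
It is \emph{tight} if $\sup_t\PP(X_i(t)\ge K)\to0$ as $K\to\infty$, for every $i$. A tight policy is stable. Tightness takes the place of the positive recurrence of the empty state used in~\cite{Mat26}, which a stabilizable infinite system may be unable to achieve (Section~\ref{sec:split}).

The problem is \emph{stabilizable} if it has a stable policy. A \emph{maximally stable} policy for $G$ is a single non-anticipative rule, the same for all rates, that is stable for every $\lambda$ such that $(G,\lambda)$ is stabilizable.

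\subsection{Characterization of stability}

Call a set $J\subseteq E$ \emph{surjective} if no nonzero finitely supported $y\in\R^V$ is orthogonal to all the $A_k$, $k\in J$. Equivalently, the restrictions of these columns to any finite set $F$ of classes span $\R^F$.

\begin{theorem}\label{thm:main}
Let $(G,\lambda)$ be a finite or countable matching problem, as in Section~\ref{sec:policies}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some policy, possibly clairvoyant, is stable.
\item[(i$'$)] Some non-anticipative policy is tight.
\item[(ii)] Both of the following conditions hold.
\begin{enumerate}
\item[(H)] If $y\in\R^V\setminus\{0\}$ is bounded, has finitely many positive entries, and satisfies $\ip y{A_k}\le0$ for all $k$, then $\ip y\lambda\in[-\infty,0)$.
\item[(S)] There are vectors $\mu^{(r)}\in\R_{\ge0}^E$ such that $A\mu^{(r)}\le\lambda$, $A\mu^{(r)}\to\lambda$ as $r\to\infty$, and
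\[
\liminf_{r\to\infty}\ \sum_{k\in E}\mu^{(r)}_k\,|\ip y{A_k}|>0\quad\text{for every finitely supported }y\ne0 .
\]
\end{enumerate}
\end{enumerate}
If $G$ is locally finite, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The equation $A\mu=\lambda$ has a solution $\mu\in\R^E_{\ge0}$ with a surjective support.
\end{enumerate}
In that case the policy \cascade{} of Section~\ref{sec:cascade}, which depends on $G$ only, is tight whenever these statements hold. It is therefore maximally stable.
\end{theorem}

\emph{Proof structure.} Section~\ref{sec:requirements} proves (i)\,$\Rightarrow$\,(ii), and Sections~\ref{sec:plans} to~\ref{sec:stages} prove (ii)\,$\Rightarrow$\,(i$'$). In the locally finite case, (ii)\,$\Rightarrow$\,(iii) follows from Lemma~\ref{lem:forms}, and (iii)\,$\Rightarrow$\,(i$'$) is proved in Section~\ref{sec:cascade}.

The two conditions have different roles. Condition (H) says that any finite set of queues can be controlled if the others are allowed to grow (Remark~\ref{rem:finite}). Condition (S) says that the flows available to correct a given queue do not vanish when more and more classes have to be served.

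The examples and the necessity proof both use the next lemma. It is the continuous-time version of~\cite[Lemmas~3.2 and~5.2]{Mat26}.

\begin{lemma}[Queues and activations]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Under a stable policy, $\E X_i(T)=o(T)$ for every class $i$.
\item[(b)] Let $y\ne0$ be finitely supported, let $K>0$, and let $D_y(T)=\sum_k|\ip y{A_k}|\,M_k(T)$. There is $h>0$, depending only on $y$, $K$ and the rates on $\supp(y)$, such that, under any policy and for all $T\ge h$,
\begin{equation}\label{eq:window}
\frac hK\,\E D_y(T)+2\int_0^T\PP\bigl(|\ip y{X(t)}|\ge K\bigr)\,dt\ \ge\ \frac{T-h}2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $K\ge1$, and let $B$ be the measure of $\{t\le T:X_i(t)\ge K\}$. Some $t\in[(T-B-1)^+,T]$ has $X_i(t)<K$. As $X_i(T)\le X_i(t)+N_i(T)-N_i(t)$,
\[
X_i(T)\le K+\lambda_i(B+1)+2\sup_{t\le T}|N_i(t)-\lambda_it| .
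\]
The supremum has mean $O(\sqrt T)$ by Doob's inequality. Take expectations, divide by $T$, and let $T$ and then $K$ tend to infinity, using~\eqref{eq:stable}.

(b) By the central limit theorem, we can choose $h$ with $\PP(|\ip y{N(h)}|\ge3K)\ge\frac12$. By~\eqref{eq:balance},
\[
|\ip y{N(t+h)-N(t)}|\le|\ip y{X(t)}|+|\ip y{X(t+h)}|+\bigl(D_y(t+h)-D_y(t)\bigr).
\]
So with probability at least $\frac12$, one of the three terms on the right is at least $K$. Apply Markov's inequality to the third one, and integrate over $t\in[0,T-h]$. The integral of $D_y(t+h)-D_y(t)$ is at most $hD_y(T)$, which gives~\eqref{eq:window}.
\end{proof}

\subsection{Simpler forms of the conditions}

\begin{lemma}[Support form]\label{lem:forms}
Condition (iii) implies (S). If $G$ is locally finite, (S) implies (iii).
\end{lemma}

\begin{proof}
For the first claim, take a constant sequence. For the second, note that $\mu_k^{(r)}\le\lambda_i$ for any class $i$ of $k$, so that a subsequence converges to some $\mu$. By local finiteness, each sum in (S) involves a fixed finite set of hyperedges. Hence $A\mu=\lambda$, and $\sum_k\mu_k|\ip y{A_k}|>0$ for every finitely supported $y\neq0$.
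\end{proof}

\paragraph*{Consistency with finite hypergraphs.}
If $V$ and $E$ are finite, (H) is the Hall form and (S) is the support form. These are equivalent by convex duality~\cite[Lemma~3.3]{Mat26}, and we recover the stabilizable problems of~\cite{Mat26}.

\paragraph*{Simple graphs.}
A vector orthogonal to all the edges of a connected graph changes sign along each edge and has a constant absolute value. A locally finite simple graph is thus stabilizable if and only if $A\mu=\lambda$ has a nonnegative solution whose support has \emph{no finite bipartite component}.

\section{Examples and applications}\label{sec:examples}

We first separate the conditions that coincide on finite hypergraphs. We then show that maximal stability can be impossible, and end with periodic systems.

\subsection{The three forms come apart: a star and two paths}\label{sec:split}

\paragraph*{(S) without (H).}
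Join a class $0$ of rate $1$ to classes $j\ge1$ of rates $2^{-j}$. The vector $\mu_{\{0,j\}}=2^{-j}$ is a positive solution with a surjective support, so the positive and support forms hold, and so does (S). But $y=(1,-1,-1,\dots)$ violates (H). The star is not stabilizable.

\paragraph*{(H) without (S).}
On the path $\Z$, give the index $j$ to the edge $\{j,j+1\}$. Let $\lambda=A\mu$, where
\[
\mu_0=1,\qquad\mu_{-1}=\mu_1=0,\qquad\mu_j=2^{-|j|}\quad(|j|\ge2).
\]
Two solutions of the conservation equation differ by a multiple of $((-1)^j)_j$. As $\mu_j\to0$, the only nonnegative solution is $\mu$. Its support has the finite bipartite component $\{0,1\}$, so the problem is not stabilizable.

Yet (H) holds. Let $y$ be as in (H), and suppose that $\ip y\lambda\ge0$. Since $\ip y\lambda=\sum_j\mu_j(y_j+y_{j+1})$, we have $y_j+y_{j+1}=0$ whenever $\mu_j>0$. As $y$ has finitely many positive entries, it vanishes on the two rays of the support. The edges $-1$ and $1$ then give $y_0,y_1\le0$, and the edge $0$ gives $y=0$, a contradiction. By Remark~\ref{rem:finite}, any finite set of queues of this path can be kept tight, although no policy controls them all.

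\paragraph*{Stability without a positive solution.}
On the same path, let $\lambda=A\mu$ with $\mu_0=0$ and $\mu_j=2^{-|j|}$ for $j\ne0$. Again $\mu$ is the only nonnegative solution, so the positive form fails. The support consists of two rays, so the problem is stabilizable. Here the total rate is finite, and $\sum_j(-1)^jX_j(t)=\sum_j(-1)^jN_j(t)$ is a centered random walk under every policy. The total queue therefore cannot be tight: a stable policy stores this imbalance in ever more distant classes.

\subsection{No maximally stable policy: the warehouses}\label{sec:warehouses}

\begin{proposition}\label{prop:nomax}
There is a countable hypergraph, with hyperedges of size at most three and no multiplicity, that has no maximally stable policy.
\end{proposition}

The idea is to give a class a supply whose usefulness cannot be tested for a long time. A policy that ignores the rates must meanwhile serve this class at the expense of two fixed queues, and this can be made to happen infinitely often.

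\begin{proof}
\emph{The hypergraph.} Classes $1,2,3$, of rate $1$, form a triangle. For each $n\ge2$, a \emph{client} class $u_n$, of rate $1-1/n$, is joined to class $3$ by an edge. For each $w\ge1$, this client has a \emph{warehouse} $B_{n,w}$, made of new classes $p_1,\dots,p_{2w}$ (left side) and $p'_1,\dots,p'_{2w}$ (right side). Each of them has a mono-edge, and each $\{u_n,p_l,p'_l\}$ is a hyperedge.

A \emph{configuration} declares each warehouse \emph{open} or \emph{closed}. It defines random rates as follows. Each warehouse draws independently a uniform $w$-subset $I$ of $\{1,\dots,2w\}$. The class $p_l$ is \emph{fast} if $l\in I$. The class $p'_l$ is fast if the warehouse is open and $l\in I$, or if it is closed and $l\notin I$. Fast classes have rate $1/w$, and the others have rate $2^{-w}/(2nw)$. We write $\overline\PP$ for probabilities averaged over the sets $I$. A client is \emph{deprived} if all its warehouses are closed.

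\emph{With at most one deprived client, the rates are always stabilizable.} For each client that is not deprived, choose an open warehouse and spread the rate $1-1/n$ evenly over its $w$ fast pairs. Serve the deprived client, if any, through class $3$. Split the remaining rate of class $3$ evenly between $\{1,3\}$ and $\{2,3\}$, and complete the solution with $\{1,2\}$ and the mono-edges. The triangle and all the mono-edges get positive rates. The support is thus a locally finite hypergraph that satisfies (iii), and Theorem~\ref{thm:main} applies to it.

\emph{A deprived client makes $X_1+X_2$ large.} If $u_n$ is deprived, each of its hyperedges of size three contains a slow class, and these classes have total rate $\sum_w2^{-w}/n=1/n$. By Lemma~\ref{lem:basic}(a), a stable policy has $\E M_{\{3,u_n\}}(T)\ge(1-2/n)T-o(T)$. For $y=e_1-e_2$, the process $D_y$ counts the activations of $\{1,3\}$ and $\{2,3\}$, so that $\limsup_T\E D_y(T)/T\le2/n$. By~\eqref{eq:window}, for each $K$ there is $n(K)$ such that, if $n\ge n(K)$, every stable policy satisfies
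\begin{equation}\label{eq:large}
\liminf_{T\to\infty}\frac1T\int_0^T\PP\bigl(X_1(t)+X_2(t)\ge K\bigr)\,dt\ge\frac18 .
\end{equation}

\emph{A large warehouse hides its status.} Whether $B_{n,w}$ is open or closed, the arrival times on its two sides are independent Poisson processes with the same rate, which lies in $[1,2]$. Two given arrivals share their index $l$ with probability at most $1/w$. Hence all the indices seen in $[0,T]$ are distinct, except with probability at most $8T^2/w$. Given the times, the sides and this event, the indices are uniform among distinct tuples under $\overline\PP$, by symmetry. Changing the status of $B_{n,w}$ thus changes the $\overline\PP$-law of the arrivals in $[0,T]$ by at most $16T^2/w$ in total variation.

\emph{Diagonal argument.} Suppose that a maximally stable policy exists. Start with $T_0=0$ and with the $B_{n,n}$ as the only open warehouses. For $K=1,2,\dots$, perform two changes.

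First, close $B_{n,n}$ for a new index $n\ge n(K)$ such that $16T_{K-1}^2/n\le2^{-K}/100$. Exactly one client is now deprived, so the policy is stable for every value of the sets $I$. By~\eqref{eq:large} and Fatou's lemma, there is $T_K\ge T_{K-1}+1$ such that
\begin{equation}\label{eq:annealed}
\frac1{T_K}\int_0^{T_K}\overline\PP\bigl(X_1(t)+X_2(t)\ge K\bigr)\,dt\ge\frac1{10}.
\end{equation}
Second, open $B_{n,w}$ for some $w>n$ such that $16T_K^2/w\le2^{-K}/100$.

Consider the limit configuration. Warehouses are independent, so the changes made after the choice of $T_K$ alter the law of the arrivals in $[0,T_K]$ by at most $1/50$. The policy being non-anticipative, the left side of~\eqref{eq:annealed} is at least $2/25$ in this configuration, for every $K$. But no client is deprived in the limit, so~\eqref{eq:stable} holds for every value of the sets $I$. By the reverse Fatou lemma and dominated convergence, it also holds under $\overline\PP$, a contradiction.
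\end{proof}

\subsection{Periodic systems: an exact moment criterion}\label{sec:periodic}

Stability allows the size of a queue to depend on its class. In a homogeneous system one wants uniform bounds, and these require a quantitative form of surjectivity.

A problem is \emph{periodic} if $V=\Z^d\times\{1,\dots,n\}$, $E=\Z^d\times\{1,\dots,m\}$, $\lambda_{(v,i)}=\lambda_i$, and $A_{(v,i),(v',k)}=a_{i,k}(v-v')$ for a finitely supported matrix function $a$. Its \emph{symbol} is the $n\times m$ matrix
\[
\widehat A(\varphi)=\sum_{v\in\Z^d}a(v)\,e^{-\mathrm i\ip v\varphi},\qquad\varphi\in[-\pi,\pi]^d .
\]
Periodic matching rates are the solutions $\mu\in\R^m_{\ge0}$ of $\widehat A(0)\mu=(\lambda_1,\dots,\lambda_n)^\top$. Let $J$ be the union of their supports, let $\widehat A_J$ consist of the columns in $J$, and set
\[
s(\varphi)=\min\bigl\{\|\widehat A_J(\varphi)^*y\|_2:\ y\in\mathbb C^n,\ \|y\|_2=1\bigr\},
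\]
with $s=0$ if there is no solution.

\begin{theorem}[Moments in periodic systems]\label{thm:periodic}
For a periodic problem, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some policy, possibly clairvoyant, has $\sup_{i\in V,\,t\ge0}\E X_i(t)^p<\infty$ for some $p>1$.
\item[(b)] Some non-anticipative policy has $\sup_{i\in V,\,t\ge0}\E X_i(t)^p<\infty$ for every $1\le p<\infty$.
\item[(c)] $\displaystyle\int_{[-\pi,\pi]^d}\frac{d\varphi}{s(\varphi)}<\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:periodic}. Let us apply the two theorems with one class per site ($n=1$, $m\ge1$). A constant vector then solves the conservation equation. Its support is surjective, because a product of nonzero trigonometric polynomials is nonzero. All these problems are therefore stabilizable, but their moments behave differently.
\begin{itemize}
\item For nearest-neighbor edges, $s(\varphi)^2=\sum_l|1+e^{\mathrm i\varphi_l}|^2$, so that $s$ is comparable to the distance to $(\pi,\dots,\pi)$ on the torus. Condition (c) holds if and only if $d\ge2$.
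\item For the triples $\{v,v+e_1,v+e_2\}$ of $\Z^2$, $s(\varphi)=|1+e^{\mathrm i\varphi_1}+e^{\mathrm i\varphi_2}|$ is comparable to the distance to the two points $\pm(2\pi/3,-2\pi/3)$. Condition (c) holds.
\item For the unit cubes $v+\{0,1\}^d$, $s(\varphi)=\prod_l|1+e^{\mathrm i\varphi_l}|$. Condition (c) fails in every dimension.
\end{itemize}

\section{Stability requirements}\label{sec:requirements}

\begin{proposition}[Necessity]\label{prop:necessity}
If some policy is stable, then (H) holds, and its mean matching rates $\mu^{(r)}=\E M(r)/r$ satisfy (S).
\end{proposition}

\begin{proof}
\emph{Condition (S).} By~\eqref{eq:balance}, $A\mu^{(r)}=\lambda-\E X(r)/r$. This vector is at most $\lambda$, and tends to $\lambda$ by Lemma~\ref{lem:basic}(a). Let $y\ne0$ be finitely supported. By stability, there is $K$ such that $\limsup_T\frac1T\int_0^T\PP(|\ip y{X(t)}|\ge K)\,dt\le\frac18$. Then~\eqref{eq:window} gives
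\[
\liminf_{r\to\infty}\sum_k\mu_k^{(r)}|\ip y{A_k}|=\liminf_{r\to\infty}\frac{\E D_y(r)}r\ge\frac K{4h}>0 .
\]

\emph{Condition (H).} Suppose that $y$ violates it. Since $y^+$ is finitely supported and $\ip y\lambda\ge0$, we have $\sum_i|y_i|\lambda_i<\infty$. Since $y$ is bounded and nonzero, $0<\sum_iy_i^2\lambda_i<\infty$. So $\ip y{N(t)}$ has stationary independent increments, with nonnegative mean and finite positive variance. As $0\le AM\le N$, the following sums converge absolutely almost surely:
\[
\ip{y^+}{X(t)}\ge\ip y{X(t)}=\ip y{N(t)}-\sum_k\ip y{A_k}M_k(t)\ge\ip y{N(t)} .
\]
By the central limit theorem, $\liminf_t\PP(\ip{y^+}{X(t)}\ge K)\ge\frac12$ for every $K$. Only finitely many queues appear in this event, which contradicts~\eqref{eq:stable}.
\end{proof}

\section{Sufficiency: a cascade of controls}\label{sec:sufficiency}

We number the hyperedges $1,2,\dots$ and take $V=\{1,2,\dots\}$. A finite $V$ is reduced to this case by adding isolated classes of rate $1$, each with a mono-edge, whose arrivals the policy simulates. This preserves (H), (S) and (iii). We write $x_{[n]}$ for the first $n$ coordinates of $x\in\R^V$.

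Each class $j$ will have its own control: a small signed change of the matching rates that acts on class $j$ and has no net effect on classes $1,\dots,j-1$. It may disturb the later classes, but each class is then disturbed by finitely many controls only. In suitable coordinates, the system becomes a family of one-dimensional walks, each drifting toward zero.

\subsection{Plans and their completion}\label{sec:plans}

Our policies act at integer times, and $\F_t$ denotes the history up to time $t\in\N$. A \emph{plan} is a non-anticipative nondecreasing sequence $\bar M(t)\in\N^E$, with $\bar M(0)=0$ and $A\bar M(t)$ finite. Its \emph{virtual queue} is $Q(t)=N(t)-A\bar M(t)\in\Z^V$. Write $j\sim i$ if some hyperedge contains both $i$ and $j$, the case $j=i$ included. The following lemma is a local form of~\cite[Prop.~3]{NS19} and~\cite[Lemma~6.1]{Mat26}.

\begin{lemma}[Completion]\label{lem:completion}
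For every plan, there is a non-anticipative policy such that
\[
X_i(t)\le Q_i^+(t)+\alpha_i\sum_{j\sim i}Q_j^-(t)\qquad(i\in V,\ t\in\N).
\]
\end{lemma}

\begin{proof}
At each integer time, scan the hyperedges in order, and activate each $k$ as many times as the items present and the constraint $M_k\le\bar M_k$ allow. After the scan, let $Y=\bar M-M$ count the pending copies, so that $X=Q+AY$. A pending copy of $k$ is blocked by a class $j$ with $A_{j,k}>X_j$; assign it to one such class. If $c\ge1$ copies are assigned to $j$, then $Q_j\le X_j-c(X_j+1)\le-c$. Hence at most $\sum_{j\sim i}Q_j^-$ pending copies contain $i$, and each contains it at most $\alpha_i$ times.
\end{proof}

Between two integer times, $X_i$ increases by at most a Poisson variable of mean $\lambda_i$. It is therefore enough to bound the queues at integer times.

The plans of this section are specified by finitely supported, $\F_t$-measurable \emph{rates} $\rho(t)\in\R_{\ge0}^E$. Given $\F_t$, the increments $\bar M_k(t+1)-\bar M_k(t)$ are independent Poisson variables of means $\rho_k(t)$, independent of the new arrivals. Thus $\E[Q(t+1)-Q(t)\mid\F_t]=\lambda-A\rho(t)$. Let $\operatorname{sgn}x$ be $1$ if $x\ge0$ and $-1$ otherwise. We use the drift bound of~\cite{Haj82} in the following form.

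\begin{lemma}[One-dimensional drift]\label{lem:drift}
Let $\ell\in\R^n$. There are $\gamma\in(0,1)$ and $C<\infty$, depending only on $\ell$, $\lambda_{[n]}$ and $\alpha_{[n]}$, with the following property. Let $R(t)=\ip\ell{Q_{[n]}(t)}-c$ for a constant $c$, and let $\tau\ge t_0$ be a stopping time. Suppose that, for $t_0\le t<\tau$,
\[
(A\rho(t))_{[n]}\le4\lambda_{[n]}\qquad\text{and}\qquad\operatorname{sgn}R(t)\cdot\E[R(t+1)-R(t)\mid\F_t]\le-\tfrac12 .
\]
Then, for both signs and all $t\ge t_0$,
\[
\E\bigl[e^{\pm\gamma R(t)}\mathbf 1_{\{t\le\tau\}}\bigm|\F_{t_0}\bigr]\le(1-\gamma/4)^{t-t_0}e^{\pm\gamma R(t_0)}+C .
\]
\end{lemma}

\begin{proof}
Work given $\F_t$, on $\{t<\tau\}$, and let $\Delta=R(t+1)-R(t)$. For $i\le n$, the number of newly planned copies that contain $i$ is Poisson with mean at most $4\lambda_i$, and each contains at most $\alpha_i$ items of this class. By H\"older's inequality, $\E e^{|\Delta|}\le C_0$ for a constant $C_0\ge1$ with the stated dependence. Let $\gamma=1/(4C_0)$, and note that $e^{\gamma x}\le1+\gamma x+\gamma^2e^{|x|}$. If $R(t)\ge0$, then $\E e^{\gamma\Delta}\le1-\gamma/4$. If $R(t)<0$, then $\E e^{\gamma R(t+1)}\le C_0$. In both cases $\E e^{\gamma R(t+1)}\le(1-\gamma/4)e^{\gamma R(t)}+C_0$. Iterating gives the claim with $C=4C_0/\gamma$. The other sign is treated in the same way.
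\end{proof}

\subsection{From the conditions to triangular controls}

Let $P_n$ be the convex set of departure rates that finitely many hyperedges can offer to the first $n$ classes without overdrawing the others:
\[
P_n=\bigl\{(A\nu)_{[n]}:\ \nu\in\R^E_{\ge0}\text{ finitely supported},\ (A\nu)_i\le\lambda_i\text{ for all }i>n\bigr\}.
\]

\begin{lemma}[Slack]\label{lem:slack}
Under (H), $\lambda_{[n]}$ is an interior point of $P_n$, for every $n$.
\end{lemma}

\begin{proof}
Otherwise, separation gives $y\ne0$, supported on $\{1,\dots,n\}$, such that $\ip y{A\nu}\le\ip y\lambda$ for every $\nu$ allowed in the definition of $P_n$. Restrict $\nu$ to the first $m$ hyperedges. Linear programming duality yields $z^{(m)}\ge0$, supported on the classes $i>n$, with
\[
\ip{z^{(m)}}{A_k}\ge\ip y{A_k}\quad(k\le m),\qquad\ip{z^{(m)}}\lambda\le\ip y\lambda .
\]
Let $\kappa=\sum_i|y_i|\alpha_i$, so that $\ip y{A_k}\le\kappa$ for all $k$. The entries of $A$ being integers, these inequalities remain true if we cap the entries of $z^{(m)}$ at $\kappa$. A subsequence then converges to some $z\in[0,\kappa]^V$. As each column is finitely supported, $\ip{y-z}{A_k}\le0$ for all $k$. By Fatou's lemma, $\ip{y-z}\lambda\ge0$. The vector $y-z$ is bounded and nonzero, and has at most $n$ positive entries, so it violates (H).
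\end{proof}

\begin{remark}[Finitely many queues]\label{rem:finite}
Condition (H) holds if and only if every finite set of queues can be kept tight. Indeed, the proof of its necessity uses only the queues in $\supp(y^+)$. Conversely, by Lemma~\ref{lem:slack}, for a small $\eta>0$ the point $\lambda_{[n]}/(1-\eta)$ is interior to the convex hull of finitely many points of $P_n$. Keep the hyperedges that realize these points, and add a mono-edge at each of their classes beyond $n$. The rates are interior to the cone of this finite hypergraph, which has a positive recurrent policy by~\cite[Thm.~3.1]{Mat26}. The added mono-edges are simulated by leaving items in their queues forever.
\end{remark}

\begin{lemma}[Triangular controls]\label{lem:controls}
Assume (H) and (S). There are an infinite lower triangular matrix $L$ with a positive diagonal, numbers $\eta_n>0$ and, for each $n\ge1$, finitely supported vectors $\nu^n,b^n_1,\dots,b_n^n\in\R^E$ such that
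\begin{enumerate}
\item[(a)] $(A\nu^n)_i=\lambda_i$ and $(Ab_j^n)_i=L_{i,j}$ for all $i,j\le n$;
\item[(b)] $\sum_{j\le n}|b_j^n|\le\nu^n$;
\item[(c)] $(A\nu^n)_i+|(Ab_n^n)_i|\le(1-\eta_n)\lambda_i$ for all $i>n$.
\end{enumerate}
\end{lemma}

The point of the lemma is that $L$ does not depend on $n$.

\begin{proof}
By Lemma~\ref{lem:slack}, choose $\eta_n\in(0,2^{-n-2}]$ such that $\lambda_{[n]}/(1-4\eta_n)$ is interior to $P_n$. We may assume that each $\mu^{(r)}$ is finitely supported, since deleting a tail that contributes at most $1/r$ to each of the first $r$ coordinates of $A\mu^{(r)}$ preserves (S).

\emph{A cube of corrections.} On $\R^n$, the seminorms $y\mapsto\sum_k\mu_k^{(r)}|\ip y{A_k}|$ are all at most $\sum_i\lambda_i|y_i|$, hence equicontinuous. By (S) and the compactness of the unit sphere, there is $c_n>0$ such that they are at least $c_n\|y\|_1$ for all large $r$. They are the support functions of the compact convex sets on the right of the following inclusion, which therefore holds for all large $r$:
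\begin{equation}\label{eq:cube}
[-c_n,c_n]^n\subseteq\bigl\{(Ab)_{[n]}:\ |b|\le\mu^{(r)}\bigr\}.
\end{equation}

\emph{The matrix $L$.} For each $j$ and all large $r$, choose $\beta_j^{(r)}$ with $|\beta_j^{(r)}|\le\mu^{(r)}$ and $(A\beta_j^{(r)})_{[j]}=c_je_j$. Since $|A\beta_j^{(r)}|\le\lambda$, a diagonal extraction lets us assume that $A\beta_j^{(r)}$ has a limit $z_j\in\R^V$, for every $j$. Let the $j$-th column of $L$ be $\eta_jz_j/2$. Then $L$ is lower triangular and $L_{j,j}=\eta_jc_j/2>0$.

\emph{The vectors.} Fix $n$, and take $r$ large. For $j\le n$, the vector $(z_j-A\beta_j^{(r)})_{[n]}$ lies in the cube~\eqref{eq:cube}. So there is $\beta_j$ with $|\beta_j|\le2\mu^{(r)}$ and $(A\beta_j)_{[n]}=(z_j)_{[n]}$. Moreover $(2\lambda-A\mu^{(r)})_{[n]}/(1-4\eta_n)$ belongs to $P_n$; let $\nu'$ realize it. Set
\[
b_j^n=\tfrac12\eta_j\beta_j,\qquad\nu^n=\tfrac12\mu^{(r)}+\tfrac12(1-4\eta_n)\nu' .
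\]
Property (a) holds by construction. We have $|b_j^n|\le\eta_j\mu^{(r)}$ and $\sum_j\eta_j\le\frac14$, whence (b). For $i>n$, we have $(A\nu^n)_i\le(1-2\eta_n)\lambda_i$ and $|(Ab_n^n)_i|\le\eta_n\lambda_i$, whence (c).
\end{proof}

\subsection{A tight policy for known rates}\label{sec:stages}

A class may have infinitely many neighbors, so the tightness of each $Q_j$ is not enough to apply Lemma~\ref{lem:completion}. We also need the probabilities of shortage to be summable. To this end, each class builds up a stock before its control is switched on.

\begin{proposition}\label{prop:sufficiency}
Under (H) and (S), some non-anticipative policy is tight.
\end{proposition}

\begin{proof}
\emph{The plan.} We will choose stock levels $\theta\in\R_{\ge0}^V$ and integer times $0=T_0<T_1<\cdots$. Let $R(t)=L^{-1}(Q(t)-\theta)$. The inverse of $L$ is lower triangular, so $R_j$ depends on $Q_{[j]}$ only. During \emph{stage $n$}, that is, for $T_n\le t<T_{n+1}$, use the rates
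\[
\rho(t)=\nu^n+\sum_{j\le n}\operatorname{sgn}R_j(t)\;b_j^n ,
\]
with $\nu^0=0$. By Lemma~\ref{lem:controls}, we have $\rho(t)\ge0$ and $A\rho(t)\le2\lambda$, and
\begin{equation}\label{eq:unitdrift}
\E[R_j(t+1)-R_j(t)\mid\F_t]=-\operatorname{sgn}R_j(t)\qquad\text{for all }t\ge T_j .
\end{equation}
Lemma~\ref{lem:drift} applies to $R_j$, with $t_0=T_j$ and $\tau=\infty$. Its constants $\gamma_j$ and $C_j$ depend neither on $\theta$ nor on the times $T_n$. We can thus choose $K_j>0$ and then $\theta_j$ so that
\[
\sum_{l\le j}(2C_l+1)e^{-\gamma_lK_j}\le2^{-j},\qquad\theta_j=K_j\sum_{l\le j}|L_{j,l}| .
\]
Since $Q_j=\theta_j+\sum_{l\le j}L_{j,l}R_l$ and $L_{j,j}>0$,
\begin{equation}\label{eq:shortage}
Q_j<0\quad\Longrightarrow\quad R_j<-K_j\ \text{ or }\ |R_l|>K_j\text{ for some }l<j .
\end{equation}

\emph{The switching times.} Suppose that $T_1,\dots,T_{n-1}$ are fixed. We claim that, if $T_n$ is large enough and stage $n$ is continued forever, then for all $t\ge T_n$:
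\begin{align}
\E e^{\gamma_j|R_j(t)|}&\le2C_j+1\qquad(j<n),\label{eq:A}\\
\PP\bigl(R_n(T_n)<0\bigr)&\le2^{-n},\label{eq:B}\\
\PP\bigl(Q_i(t)<0\text{ for some }i>n\bigr)&\le2^{-n}.\label{eq:C}
\end{align}
The bound~\eqref{eq:A} follows from Lemma~\ref{lem:drift}, as $R_j(T_j)$ has finite exponential moments.

Let $i\ge n$. During stage $n-1$, by~\eqref{eq:unitdrift}, the process $Q_i-\sum_{j<n}(Ab_j^{n-1})_iR_j$ has the constant drift $\lambda_i-(A\nu^{n-1})_i>0$, and its increments have bounded conditional variances. Together with~\eqref{eq:A}, this shows that
\begin{equation}\label{eq:stock}
Q_i(T_n)\to\infty\ \text{ in probability as }T_n\to\infty\qquad(i\ge n).
\end{equation}
Since $L_{n,n}R_n=Q_n-\theta_n-\sum_{j<n}L_{n,j}R_j$, we obtain~\eqref{eq:B}.

In~\eqref{eq:C}, only the finitely many classes touched by $\nu^1,\dots,\nu^n$ matter. For such a class $i>n$, let $Z=Q_i-\sum_{j<n}(Ab_j^n)_iR_j$. By~\eqref{eq:unitdrift} and Lemma~\ref{lem:controls}(c), the drift of $Z$ during stage $n$ is at least $\delta=\eta_n\lambda_i$, whatever the sign of $R_n$. The conditional variances of its increments are at most some $v$ that does not depend on $T_n$. Chebyshev's inequality, applied to the martingale part of $Z$, gives for all $h\in\N$ and $K>0$
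\[
\PP\bigl(Z(T_n+h)-Z(T_n)\le-K\bigr)\le\frac{vh}{(K+\delta h)^2}\le\frac v{\delta K}.
\]
By~\eqref{eq:A}, the variables $(Q_i(t)-Q_i(T_n))^-$ are then tight, uniformly in large $T_n$ and in $t\ge T_n$. With~\eqref{eq:stock}, this proves~\eqref{eq:C}. The claim defines the times $T_n$ by induction, and the resulting plan satisfies \eqref{eq:A}--\eqref{eq:C} throughout each stage $n$.

\emph{Tightness.} By~\eqref{eq:A}, each sequence $(Q_j(t))_t$ is tight. Let $t$ belong to stage $n$. For $j<n$, \eqref{eq:shortage} and~\eqref{eq:A} give $\PP(Q_j(t)<0)\le2^{-j}$. For $j=n$, \eqref{eq:B} and Lemma~\ref{lem:drift} give $\PP(R_n(t)<-K_n)\le2^{-n}+(C_n+1)e^{-\gamma_nK_n}$, so that $\PP(Q_n(t)<0)\le2\cdot2^{-n}$. Adding~\eqref{eq:C}, we find that for every $j_0$ and all $t\ge T_{j_0+1}$,
\[
\PP\bigl(Q_j(t)<0\text{ for some }j>j_0\bigr)\le3\cdot2^{-j_0}.
\]
The sum $\sum_jQ_j^-(t)$ is finite at each time, and its first $j_0$ terms are tight. It is therefore tight, and Lemma~\ref{lem:completion} concludes the proof.
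\end{proof}

\subsection{The policy \textsf{Cascade}}\label{sec:cascade}

Let $G$ now be locally finite. Shortages then have only a local effect, and no stock is needed. The difficulty is that the solutions of $A\mu=\lambda$, and their supports, may depend on arbitrarily distant rates, as on the paths of Section~\ref{sec:split}. The policy avoids identifying them: it gives each hyperedge a fixed fraction of the largest rate that the data allow.

For each $j$, fix a list $b_{j,1},b_{j,2},\dots$ of the finitely supported rational vectors $b$ such that $(Ab)_{[j]}$ is a positive multiple of $e_j$, each vector being listed infinitely often. If some list is empty, then $E$ is not surjective, (iii) fails for all $\lambda$, and we let the policy do nothing. Otherwise, \cascade{} is the completion of the plan with $\rho(0)=0$ and the following rates at times $t\ge1$.
\begin{enumerate}
\item \emph{Base rates.} Let $E_t$ be the finite set of hyperedges that meet $\{1,\dots,t\}$. Consider the polytope of the vectors $\nu\ge0$ supported on $E_t$ such that
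\[
\bigl|\sqrt{(A\nu)_i}-\sqrt{N_i(t)/t}\,\bigr|\le t^{-1/4}\qquad(i\le t).
\]
If it is empty, let $\nu(t)=0$. Otherwise, pick for each $k\in E_t$ a point of the polytope that maximizes $\nu_k$. Let $\nu(t)$ be a convex combination of these points in which the point picked for $k$ has weight at least $2^{-k}$.
\item \emph{Controls.} The entry $b_{j,p}$ is \emph{alive} if $p\le t$ and $|b_{j,p}|\le2^{-j}\nu(t')$ for all integers $t'\in[p,t]$. Let $b_j(t)$ be the first alive entry of list $j$, if there is one. Let $n(t)$ be the largest $n\le t$ such that $b_1(t),\dots,b_n(t)$ exist.
\item \emph{Feedback.} Let $L(t)$ be the invertible lower triangular matrix with entries $(Ab_j(t))_i$, for $i,j\le n(t)$. With $R(t)=L(t)^{-1}Q_{[n(t)]}(t)$, set
\[
\rho(t)=\nu(t)+\sum_{j\le n(t)}\operatorname{sgn}R_j(t)\;b_j(t).
\]
\end{enumerate}
Note that $0\le\rho(t)\le2\nu(t)$, and that $\lambda$ appears nowhere in this definition.

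\begin{proposition}\label{prop:cascade}
If $G$ is locally finite and (iii) holds, then \cascade{} is tight.
\end{proposition}

\begin{proof}
Let $\mu$ be as in (iii).

\emph{The base rates are eventually correct.} A Poisson variable $Z$ of mean $c$ satisfies $\PP(|\sqrt Z-\sqrt c|\ge x)\le2e^{-x^2}$. This follows from the Chernoff bound and the inequality $z\log(z/c)-z+c\ge(\sqrt z-\sqrt c)^2$. The restriction of $\mu$ to $E_t$ thus belongs to the polytope of step~1, except with probability at most $2te^{-\sqrt t}$. By the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:learn}
A\nu(t)\to\lambda,\qquad\text{and for each }k,\quad\nu_k(t)\ge2^{-k}\mu_k\ \text{ for all large }t .
\end{equation}

\emph{Each control is eventually constant.} Since $\supp(\mu)$ is surjective, some $j$ of its columns have linearly independent restrictions to the first $j$ classes. Inverting this integer matrix and scaling down, we find a vector $b$ of list $j$ with $|b_k|\le2^{-j-k}\mu_k$ for all $k$. By~\eqref{eq:learn}, a late enough occurrence of $b$ stays alive forever. Only finitely many entries precede it, and an entry that has failed the test of step~2 is never alive again. Hence, almost surely, $b_j(t)$ exists and is constant for all large $t$.

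\emph{Tightness.} Fix $n$ and a time $t_0\ge1$. When $n(t_0)\ge n$, let $L$ be the upper left $n\times n$ block of $L(t_0)$. Let $\tau$ be the first $t\ge t_0$ at which one of the following properties fails:
\begin{gather*}
n(t)\ge n,\qquad b_j(t)=b_j(t_0)\ \text{ for }j\le n,\\
(A\nu(t))_{[n]}\le2\lambda_{[n]},\qquad\bigl\|L^{-1}(\lambda-A\nu(t))_{[n]}\bigr\|_\infty\le\tfrac12 .
\end{gather*}
By the first two steps, $\PP(\tau=\infty)\to1$ as $t_0\to\infty$. For $t_0\le t<\tau$ and $j\le n$, the $j$-th coordinate of $L^{-1}Q_{[n]}(t)$ equals $R_j(t)$, and its drift is within $\frac12$ of $-\operatorname{sgn}R_j(t)$. Given $\F_{t_0}$, the matrix $L$ is fixed, and Lemma~\ref{lem:drift} applies to each of these coordinates. Almost surely, therefore,
\[
\sup_{t\ge t_0}\PP\bigl(\|Q_{[n]}(t)\|_1\ge K,\ \tau=\infty\bigm|\F_{t_0}\bigr)\longrightarrow0\qquad(K\to\infty).
\]
By dominated convergence, $\lim_K\sup_t\PP(\|Q_{[n]}(t)\|_1\ge K)\le\PP(\tau<\infty)$. Letting $t_0\to\infty$ shows that each virtual queue is tight. As $G$ is locally finite, the bound of Lemma~\ref{lem:completion} involves finitely many of them, so each $X_i$ is tight.
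\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Tight policies are stable, so (i$'$) implies (i). Proposition~\ref{prop:necessity} leads from (i) to (ii), and Proposition~\ref{prop:sufficiency} from (ii) back to (i$'$). If $G$ is locally finite, (ii) implies (iii) by Lemma~\ref{lem:forms}. By Proposition~\ref{prop:cascade}, (iii) implies (i$'$), with the same policy \cascade{} for all rates.
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

Under assumption~\eqref{eq:alpha}, the stabilizability of a countable matching system is still decided by linear conditions on $A$ and $\lambda$. The Hall and support forms, which coincide in finite dimension, become two separate requirements. Local finiteness restores both the support form as a complete criterion and the existence of a maximally stable policy. Without it, each of these can fail.

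Several questions are left open. \cascade{} uses unbounded memory and information from distant classes, and we do not know which problems can be stabilized by local rules. The hypergraph of Proposition~\ref{prop:nomax} uses hyperedges of size three, so it remains possible that every countable simple graph has a maximally stable policy. Finally, Theorem~\ref{thm:periodic} does not say whether condition (c) is necessary for bounded first moments, and the policy that proves its sufficiency knows the rates.

\appendix
\section{Moments in periodic systems}\label{app:periodic}

This appendix proves Theorem~\ref{thm:periodic}. Clearly (b) implies (a). For integer $t$, let $\xi(t)=N(t+1)-N(t)-\lambda$. The variables $\xi_i(t)$ are independent and centered, and they have finitely many distinct laws. By the Marcinkiewicz--Zygmund and Minkowski inequalities, for every $1\le q<\infty$ and every deterministic square-summable family $g$,
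\begin{equation}\label{eq:MZ}
\Bigl\|\sum_{i,t}g_i(t)\,\xi_i(t)\Bigr\|_{L^q}\le C_q\,\|g\|_{\ell^2}.
\end{equation}

\begin{proof}[Proof of (a) $\Rightarrow$ (c)]
\emph{A stationary field.} Let $Y(t)=M(t+1)-M(t)$. If $k$ contains $i$, then $Y_k(t)\le X_i(t)+\xi_i(t)+\lambda_i$. So $Y$, like $X$, is uniformly bounded in $L^p$. Extend $(\xi,X,Y)$ by zero to negative times, shift it by an independent uniform point of $\{1,\dots,r\}^{d+1}$, and take a subsequential limit in law as $r\to\infty$. We keep the same notation for the limit, which is stationary under $\Z^{d+1}$. Its component $\xi$ is still an independent centered Poisson field. Its components $X$ and $Y$ are nonnegative, belong to $L^p$ by Fatou's lemma, and satisfy
\begin{equation}\label{eq:div}
X(t+1)-X(t)+AY(t)=\lambda+\xi(t).
\end{equation}
Taking expectations shows that $\E Y(0)$ is a vector of periodic matching rates. Hence $J$ is nonempty, and $Y_{(v,k)}(t)=0$ almost surely for $k\notin J$.

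\emph{Its covariances with the arrivals.} Define matrices $x(v,t)$ and $u(v,t)$ by
\[
x_{i,j}(v,t)=\frac{\E[X_{(v,i)}(t)\,\xi_{(0,j)}(0)]}{\lambda_j},\qquad
u_{k,j}(v,t)=\frac{\E[Y_{(v,k)}(t)\,\xi_{(0,j)}(0)]}{\lambda_j}\quad(k\in J).
\]
By stationarity, $\lambda_jx_{i,j}(v,t)=\E[X_{(0,i)}(0)\,\xi_{(-v,j)}(-t)]$. H\"older's inequality and~\eqref{eq:MZ}, with $q=p/(p-1)$, give $|\ip g{x_{i,j}}|\le C\|g\|_{\ell^2}$ for every finitely supported $g$ on $\Z^{d+1}$. Thus $x$ is square-summable, and so is $u$ by the same argument. Multiply~\eqref{eq:div} by $\xi_{(0,j)}(0)/\lambda_j$, take expectations, and take the Fourier transform in space and time. For almost every $(\varphi,\omega)$,
\[
(e^{\mathrm i\omega}-1)\,\widehat x(\varphi,\omega)+\widehat A_J(\varphi)\,\widehat u(\varphi,\omega)=I .
\]
Multiplying on the left by $y^*$, where $y$ attains the minimum in $s(\varphi)$, gives $1\le|\omega|\,\|\widehat x\|+s\,\|\widehat u\|$. By the Cauchy--Schwarz inequality, $(\omega^2+s^2)^{-1}\le\|\widehat x\|^2+\|\widehat u\|^2$, which is integrable. Finally $s$ is bounded, so that $\int_{-\pi}^\pi(\omega^2+s^2)^{-1}d\omega\ge c/s$ for a constant $c>0$. This proves (c).
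\end{proof}

The converse needs slightly more integrability than (c) states. It comes from the analyticity of the symbol.

\begin{lemma}\label{lem:open}
Under (c), there is $\varepsilon\in(0,1)$ such that $s^{-1-\varepsilon}$ is integrable.
\end{lemma}

\begin{proof}
Up to a factor $n$, the function $s^{-2}$ equals $\operatorname{tr}(\widehat A_J\widehat A_J^*)^{-1}=P/D$, where $D$ is the determinant of $\widehat A_J\widehat A_J^*$ and $P$ is the trace of its adjugate. Both are nonzero real-analytic functions.

We apply Hironaka's resolution of singularities~\cite{Hir64} to $PD$, in its local analytic form~\cite[Ch.~2]{Wat09}. It states that each zero of a nonzero real-analytic function $f$ has a neighborhood that is the image of an analytic manifold by a proper analytic map $\pi$ with two properties. The map $\pi$ is an isomorphism off the zeros of $f$. Around each point, in suitable coordinates $z$, both $f\circ\pi$ and the Jacobian of $\pi$ are monomials times nonvanishing analytic functions.

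The factors $P\circ\pi$ and $D\circ\pi$ then have the same form. In each chart, the measure $(P/D)^{\beta/2}d\varphi$ is thus comparable to $\prod_l|z_l|^{\beta a_l+b_l}\,dz$, for some exponents $a_l$ and $b_l$. It is finite near $z=0$ if and only if $\beta a_l+b_l>-1$ for all $l$. By compactness of the torus and properness, finitely many charts suffice. These strict inequalities hold at $\beta=1$, hence also for some $\beta>1$.
\end{proof}

\begin{proof}[Proof of (c) $\Rightarrow$ (b)]
Delete the hyperedge types outside $J$. Averaging solutions gives periodic matching rates $\mu$ that are all positive. For almost every $\varphi$, set
\[
S=(\widehat A\widehat A^*)^{1/2},\qquad U=\widehat A^*S^{-1},\qquad\text{so that}\quad\widehat AU=S\ \text{ and }\ U^*U=I .
\]
Choose a constant $\kappa>0$ with $\kappa\|S\|\le1$ everywhere. A bounded symbol acts on the field $\xi(t)$ by convolution with its Fourier coefficients, and the series converges in $L^2$. With this convention, define
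\[
Z(t)=\sum_{t'<t}(I-\kappa S)^{t-1-t'}\xi(t'),\qquad F(t)=t\mu+\kappa\sum_{t'<t}UZ(t'),
\]
where symbols are multiplied before they act on $\xi$. The feedback $\kappa UZ$ is that of the classical continuous-time linear-quadratic regulator. Both processes are non-anticipative. Since $Z(t+1)-Z(t)=\xi(t)-\kappa SZ(t)$, we have $N(t)-AF(t)=Z(t)$.

\emph{Moment bounds.} Let $g\in[\kappa s,1]$ be an eigenvalue of $\kappa S$. The sequence $((1-g)^t)_{t\ge0}$ has $\ell^1$ norm $1/g$, and squared $\ell^2$ norm at most $1/g$. By Parseval's identity, (c) and~\eqref{eq:MZ}, the variables $Z_i(t)$ are bounded in every $L^q$, uniformly in $i$ and $t$.

By Young's inequality, the convolution of the same sequence with the indicator of $h$ consecutive times has squared $\ell^2$ norm at most
\[
\min\bigl(h^2/g,\ h/g^2\bigr)\le h^{2-\varepsilon}g^{-1-\varepsilon}.
\]
Let $W_k(t,h)=F_k(t)-F_k(t-h)-h\mu_k$, for $1\le h\le t$. Parseval's identity, Lemma~\ref{lem:open} and~\eqref{eq:MZ} give $\|W_k(t,h)\|_{L^q}\le C'_q\,h^{1-\varepsilon/2}$, uniformly in $k$ and $t$.

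\emph{The plan.} Let $\bar M_k(t)=\lfloor\max_{t'\le t}F_k(t')\rfloor$. This is a plan, and
\[
|\bar M_k(t)-F_k(t)|\le1+\max_{1\le h\le t}\bigl(|W_k(t,h)|-h\mu_k\bigr)^+ .
\]
For $q>p$, the $p$-th moment of this maximum is at most
\[
\sum_{h=1}^t\frac{\E|W_k(t,h)|^q}{(h\mu_k)^{q-p}}\le C\sum_{h\ge1}h^{p-q\varepsilon/2},
\]
which is finite if $q$ is large. The virtual queues $Q=Z-A(\bar M-F)$ are therefore bounded in every $L^p$, uniformly in class and time. A periodic hypergraph has bounded degrees and bounded hyperedge sizes, so Lemma~\ref{lem:completion} gives the same bounds for $X$.
\end{proof}

\end{document}
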